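# Lossless Differentiable Submodular Maximization: Guarantees, Exact Gradients, and Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sakaue made the greedy algorithm for monotone submodular maximization differentiable in a parameter $\theta\in\mathbb R^d$. His guarantees hold in expectation and lose an additive term, and his gradients are estimated by sampling. We remove all three limitations. Our deterministic algorithm computes a differentiable distribution in which *every* set is a $(1-1/e)$-approximation under a cardinality constraint, and a $\frac1{\kappa+1}$-approximation under a $\kappa$-extensible system. Its exact gradient takes $\tilde O(d)\cdot\mathrm{poly}(n)$ queries, where $n$ is the number of elements. The method applies to any deterministic value-oracle algorithm, so it also yields better ratios for matroids and their intersections. We prove that the dependence on $d$ is optimal up to polylogarithmic factors, even when $n=\mathrm{polylog}(d)$.

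## 1 Introduction

Objectives in influence maximization and data summarization usually depend on estimated parameters. This leads to the problem

$$\text{maximize } f(X,\theta)\quad\text{subject to } X\in\mathcal I,$$

where $\mathcal I\subseteq2^V$, $|V|=n$, and $f(\cdot,\theta)$ is normalized, monotone and submodular for each $\theta\in\Theta\subseteq\mathbb R^d$. Let $\mathrm{OPT}(\theta)$ be the optimal value and $K$ the largest size of a feasible set. Sensitivity analysis and decision-focused learning need an algorithm whose output distribution is differentiable in $\theta$.

Sakaue [1] obtained one, Smoothed Greedy, by regularizing each greedy step. His main theorems give

$$\mathbb E f(S,\theta)\ge\alpha\,\mathrm{OPT}(\theta)-\delta K. \tag{1}$$

Here $\delta$ bounds the range of the regularizer. The ratio is $\alpha=1-1/e$ for cardinality constraints and $\alpha=\frac1{\kappa+1}$ for $\kappa$-extensible systems.

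For a fixed regularizer, the loss in (1) cannot be dropped. Take $K=1$ and $f(X)=t\cdot\mathbf 1[v\in X]$, where $v$ is least likely under the regularizer's minimizer. As $t\to0$, the ratio achieved tends to at most $1/n$. Moreover, the output distribution generally has exponential support, so gradients are only estimated. This leaves two questions.

*Can a differentiable algorithm keep the full approximation ratio on every output?*

*What does it cost to differentiate such an algorithm exactly?*

**Our contribution** answers both.

- **Lossless guarantees.** We replace (1) by $f(S,\theta)\ge\big(\alpha+\frac{1-\alpha}{2K}\big)\mathrm{OPT}(\theta)$ for every possible output $S$. More generally, any deterministic value-oracle algorithm can be made differentiable with an arbitrarily small change in its ratio.
- **Exact gradients.** The distribution has $\tilde O(d)$ sets, and we compute it and its Jacobian exactly. Given a Lipschitz constant and a lower bound on OPT, $d+1$ sets suffice.
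- **Lower bounds.** The number $d+1$ is optimal. For the ratio $1-1/e$, a cost of $d/\mathrm{polylog}(d)$ is necessary even when $n=\mathrm{polylog}(d)$.

These results concern differentiable algorithms. We do not improve the constant $\frac1{\kappa+1}$ for general $\kappa$-extensible systems beyond the $O(1/K)$ term above.

### 1.1 Related work

The greedy ratios are from [2, 3]; see also [4]. Differentiable greedy algorithms began with Tschiatschek et al. [5], and [1] is the closest work to ours. Epasto et al. [6] give soft-max functions with worst-case or multiplicative error. Using them step by step can still produce exponentially many outputs.

Berthet et al. [7] and Vlastelica et al. [8] differentiate exact solvers for linear objectives. Karalias et al. [9] decompose a fractional point into few feasible sets, with coefficients that are differentiable almost everywhere. Buchbinder and Feldman [10] maintain distributions of small support for derandomization, without a continuity requirement.

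Our proofs use several known ideas:

- enumerating initial elements, and hiding an optimum from a value oracle [11];
- absorbing an arbitrary set function into a strictly submodular one [12];
- Freudenthal's triangulation [13];
- hashed sketches [14].

The number $d+1$ arises for the same topological reason in the secluded partitions of Vander Woude et al. [15].

### 1.2 Notation and definitions

Call a set function *admissible* if it is normalized, monotone and submodular. A nonempty down-closed family $\mathcal I$ is *$\kappa$-extensible* if the following holds: whenever $X\subseteq Y\in\mathcal I$ and $X+v\in\mathcal I$, some $Z\subseteq Y\setminus X$ with $|Z|\le\kappa$ has $(Y\setminus Z)+v\in\mathcal I$. We delete infeasible singletons. Put $M(\theta)=\max_vf(\{v\},\theta)\le\mathrm{OPT}(\theta)$.

We work on $\Theta_+=\{\theta\in\Theta:M(\theta)>0\}$, which excludes only parameters where $f$ is identically zero. This exclusion is necessary. For $K=1$ and two elements of weights $\max(\theta,0)^2$ and $\max(-\theta,0)^2$, a guarantee on every output forces a jump at $\theta=0$.

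We take $\Theta$ to be open or closed, and use a map $P:\mathbb R^d\to\Theta$ with $P(y)\to\theta$ as $y\to\theta\in\Theta$. For closed $\Theta$, a nearest point will do. For open $\Theta$, any map that fixes $\Theta$ will do.

**Assumption 1** (as in [1]). Each $f(X,\cdot)$ is differentiable on a neighborhood of $\Theta$.

The next assumption is needed only for quantitative bounds.

**Assumption 2.** For all $X$, $\theta\in\Theta$ and $y\in\mathbb R^d$,
$$|f(X,P(y))-f(X,\theta)|\le G\|y-\theta\|_\infty\quad\text{and}\quad\|\nabla f(X,\theta)\|_1\le G.$$

If $\Theta$ is a box and $P$ is clipping, the second inequality implies the first.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$, equals $0$ on $[2,\infty)$, and has $|\chi'|\le2$. For $m\ge2$ let

$$\operatorname{smax}_\gamma(y_1,\dots,y_m)=\frac{\gamma}{\ln m}\ln\sum_ie^{y_i\ln m/\gamma}.$$

This lies between $\max_iy_i$ and $\max_iy_i+\gamma$, and its gradient is a probability vector.

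## 2 Certified interpolation

A *$(\rho,q)$-solver* is a deterministic algorithm that, for every admissible $g$, queries at most $q$ values of $g$ and returns $S\in\mathcal I$ with $g(S)\ge\rho\max_{\mathcal I}g$. We assume that its queries include all singletons and its output. Fix such a solver and $\eta\in(0,1]$.

We run the solver at a few grid points near $\theta$ and mix the answers. The mixing weights come from the following lemma. Proofs omitted in this section are in Appendix A.

**Lemma 1.** There are $C^\infty$ functions $\lambda_z:\mathbb R^d\to[0,1]$, $z\in\mathbb Z^d$, that sum to one and satisfy the following at every $x$.

1. At most $d+1$ of them are positive, and these can be listed in polynomial time.
2. If $\lambda_z(x)>0$, then $\|x-z\|_\infty<1$.
3. $\sum_z\|\nabla\lambda_z(x)\|_1\le8(d+1)$.

Assumption 1 does not tell us how fine the grid must be, and we cannot compare two objectives on all $2^n$ sets. We therefore turn the solver's own queries into a certificate. For $\zeta\in\Theta_+$, put

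$$r(X)=\sum_{i=0}^{|X|-1}(n-i),\qquad\tau_\zeta=\frac{\eta M(\zeta)}{2nK}.$$

Run the solver on $f(\cdot,\zeta)+\tau_\zeta r$. Let $S_\zeta$ be its output and $\mathcal Q_\zeta$ the family of sets it queries.

**Lemma 2.** If $\theta\in\Theta$ and $|f(X,\theta)-f(X,\zeta)|\le\tau_\zeta/4$ for all $X\in\mathcal Q_\zeta$, then $f(S_\zeta,\theta)\ge(\rho-\eta)\mathrm{OPT}(\theta)$.

We smooth this test by defining

$$c_\zeta(\theta)=\chi\Big(8\operatorname{smax}_{1/16}\Big(\pm\tfrac{f(X,\theta)-f(X,\zeta)}{\tau_\zeta}:X\in\mathcal Q_\zeta\Big)\Big).$$

If $c_\zeta(\theta)>0$, then Lemma 2 applies. If all the differences are at most $\tau_\zeta/16$ in absolute value, then $c_\zeta(\theta)=1$. When $M(\zeta)=0$, set $c_\zeta=0$ and $S_\zeta=\emptyset$.

> **Algorithm 1 (Certified Interpolation).**
>
> 1. Set $p\leftarrow0$ and $m_0\leftarrow1$.
> 2. For $j=0,1,2,\dots$:
>    - For each $z$ with $\lambda_z(2^j\theta)>0$, let $\zeta=P(2^{-j}z)$ and $w_{j,z}=\lambda_z(2^j\theta)\,c_\zeta(\theta)$. Add $m_jw_{j,z}$ to $p(S_\zeta)$.
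>    - Set $m_{j+1}\leftarrow m_j(1-\sum_zw_{j,z})$.
>    - If $m_{j+1}=0$, return $p$.

Probability that is not certified on one grid is passed to the next finer grid. Write $p(S,\theta)$ for the output.

**Theorem 1.** Under Assumption 1, Algorithm 1 terminates for every $\theta\in\Theta_+$ and returns a distribution on $\mathcal I$. Every $S$ in its support satisfies $f(S,\theta)\ge(\rho-\eta)\mathrm{OPT}(\theta)$. Each $p(S,\cdot)$ is differentiable on $\Theta_+$.

*Proof.* Fix $\theta_0\in\Theta_+$. If $\|\theta-\theta_0\|_\infty<2^{-j}$, every grid point used at level $j$ is within $2^{1-j}$ of $\theta_0$. As $j\to\infty$, the corresponding points $\zeta$ tend uniformly to $\theta_0$. Thus $\tau_\zeta\to\tau_{\theta_0}>0$, while $\max_X|f(X,\theta)-f(X,\zeta)|\to0$. For all large $j$, it follows that $\sum_zw_{j,z}=1$ throughout this neighborhood of $\theta_0$.

So the algorithm terminates there, with total mass $\sum_j(m_j-m_{j+1})=1$. On that neighborhood,

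$$p(S,\theta)=\sum_{j,z}m_j(\theta)\,w_{j,z}(\theta)\,\mathbf 1[S_{P(2^{-j}z)}=S] \tag{2}$$

is a finite sum. The objects $S_\zeta$, $\mathcal Q_\zeta$ and $\tau_\zeta$ depend only on $(j,z)$, so every term is differentiable. Lemma 2 gives the guarantee. ∎

Running greedy from every initial element leaves enough slack to pay for $\eta$.

**Theorem 2.** Let $\alpha=1-1/e$ for a cardinality constraint, and $\alpha=\frac1{\kappa+1}$ for a $\kappa$-extensible system. There is a solver with $q=O(n^2K)$ for which Theorem 1, with $\eta=\frac{1-\alpha}{2K}$, gives

$$f(S,\theta)\ge\Big(\alpha+\frac{1-\alpha}{2K}\Big)\mathrm{OPT}(\theta)\qquad\text{whenever }p(S,\theta)>0.$$

Other solvers improve the ratio for the standard examples of extensible systems.

**Matroids.** Buchbinder and Feldman [16] give a deterministic polynomial-time $(1-1/e-\varepsilon)$-approximation for every fixed $\varepsilon>0$. Theorem 1 thus gives $1-1/e-\varepsilon$ on every output, where (1) gives $1/2$ with an additive loss. Appendix C obtains exactly $1-1/e$ in expectation.

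**Intersections of $\kappa$ matroids.** The ordered local search of Singer and Thiery [17] has ratio $1/(\kappa/2+o(\kappa))$ and takes polynomial time for fixed $\kappa$. Theorem 1 then gives $(2-o(1))/\kappa$, asymptotically twice the ratio in (1).

## 3 Exact gradients

For any quantity $Q(S)$, we have $\nabla\,\mathbb E\,Q(S)=\sum_SQ(S)\nabla p(S,\theta)$. This sum has few nonzero terms.

**Theorem 3.** Suppose Assumptions 1 and 2 hold, and put

$$\Lambda=\max\Big\{1,\frac{64nKG}{\eta M(\theta)}\Big\},\qquad J=1+\lceil\log_2\Lambda\rceil.$$

Then $p(\cdot,\theta)$ has at most $(d+1)J$ sets in its support. It and its Jacobian can be computed exactly, without knowing $G$, from $3q(d+1)J$ evaluations of $f$ or $\nabla f$. Moreover,

$$\sum_S\|\nabla p(S,\theta)\|_1\le\big(64(d+1)+2J\big)\Lambda.$$

*Proof.* At level $J-1$, every relevant $\zeta$ satisfies $|f(X,\zeta)-f(X,\theta)|\le\eta M(\theta)/(64nK)$ for all $X$. Hence $M(\zeta)\ge M(\theta)/2$, and these differences are at most $\tau_\zeta/16$. The algorithm therefore stops by this level, after at most $(d+1)J$ solver runs.

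Each term of (2) is nonnegative and differentiable near $\theta$, so a term that vanishes at $\theta$ has zero gradient there. It thus suffices to differentiate the terms actually computed. Each solver run needs $q$ values at $\zeta$, and $q$ values and $q$ gradients at $\theta$.

For the last claim, suppose $c_\zeta(\theta)>0$. All singletons are in $\mathcal Q_\zeta$, so $M(\theta)\le M(\zeta)+\tau_\zeta/4\le2M(\zeta)$. This gives $\|\nabla c_\zeta\|_1\le16G/\tau_\zeta\le\Lambda$. By Lemma 1,

$$W_j:=\sum_z\|\nabla w_{j,z}\|_1\le8(d+1)2^j+\Lambda.$$

Let $p_j$ be the distribution obtained by starting at level $j$ with mass one, and let $D_j=\sum_S\|\nabla p_j(S)\|_1$. The distribution $p_j$ consists of the masses $w_{j,z}$ plus $(1-\sum_zw_{j,z})\,p_{j+1}$. Hence $D_j\le2W_j+(1-\sum_zw_{j,z})D_{j+1}$, and so $D_0\le2\sum_{j<J}W_j$. Finally, $\sum_{j<J}2^j\le4\Lambda$. ∎

With more information, one grid suffices.

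**Proposition 1.** Suppose the first inequality of Assumption 2 holds with known $G$, and $\mathrm{OPT}\ge\mu>0$ on $\Theta$ with known $\mu$. Then the guarantee of Theorem 1 is attained by a $C^\infty$ distribution on at most $d+1$ sets. It takes $d+1$ solver runs and satisfies $\sum_S\|\nabla p(S,\theta)\|_1\le16(d+1)G/(\eta\mu)$. Assumption 1 is not needed.

*Proof.* Let $h=\eta\mu/(2G)$. Give mass $\lambda_z(\theta/h)$ to the solver's output $S$ on $f(\cdot,P(hz))$. When this mass is positive, the two objectives differ by at most $Gh$ on every set. Thus $f(S,\theta)\ge\rho\,\mathrm{OPT}(\theta)-2Gh$. The rest follows from Lemma 1. ∎

## 4 Lower bounds

The support size in Proposition 1 is optimal, even for guarantees in expectation.

**Proposition 2.** For every $d$ there is a family of linear objectives with the following property. Every continuous output distribution with a positive expected approximation ratio has at least $d+1$ sets in its support at some $\theta$.

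*Proof.* Let $K=1$, and let the weights $(\theta_0,\dots,\theta_d)$ of $d+1$ elements range over the $d$-dimensional probability simplex. Suppose that at every $\theta$, some element $i$ has probability $p_i(\theta)=0$. For $\varepsilon>0$, normalizing the vector $\big(\max\{\varepsilon-p_i(\theta),0\}\big)_i$ defines a continuous self-map of the simplex.

At a Brouwer fixed point, $\theta_i>0$ implies $p_i<\varepsilon$. The expected value there is at most $\varepsilon$, whereas $\mathrm{OPT}\ge1/(d+1)$. Since $\varepsilon$ is arbitrary, the ratio is zero. ∎

That example has $n=d+1$, so it leaves open whether exact differentiation is possible with $\mathrm{poly}(n)$ queries for every $d$. It is not.

**Theorem 4.** For every sufficiently large $N$, there are $K=\Theta(\log^3N)$, $n=K^4$ and $d=16N(n+1)$ with the following property. Consider the constraint $|X|\le K$ and smooth admissible families on $\Theta=[0,1]^d$ with $G\le2^{O(n)}$ and $M\ge1/(2K)$. No deterministic algorithm does all of the following on every such family:

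1. make at most $N$ queries to $f$ or $\nabla f$, at sets and parameters of its choice;
2. return a distribution on at most $N$ feasible sets that is continuous in $\theta$;
3. achieve $\mathbb Ef(S,\theta)\ge(1-1/e)\mathrm{OPT}(\theta)$ for all $\theta$.

On these families, Theorems 2 and 3 use $d\cdot\mathrm{polylog}(d)$ queries and sets, so the bounds match up to polylogarithmic factors. Ordinary greedy uses only $O(nK)=\mathrm{polylog}(d)$ queries. The whole gap is the cost of continuity.

*Proof sketch.* We construct an objective that is slightly lowered on any prescribed short list of sets and can still hide an optimum. The parameter encodes the list by hashing. Brouwer's theorem gives a parameter whose list contains the algorithm's likely outputs at that same parameter. We then plant an optimum that its queries do not detect. The full proof is in Appendix B.

## 5 Applications

**Sensitivity analysis.** With $Q(S)=\mathbf 1_S$, Theorem 3 gives the exact Jacobian of the probabilities that the elements are selected.

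**Decision-focused learning.** With $Q(S)=f(S,\hat\theta)$ for a true parameter $\hat\theta$, it gives the exact gradient of the expected decision quality.

Unlike Smoothed Greedy, Algorithm 1 evaluates $f$ at nearby parameters, and its query and derivative bounds grow with $d$. For very large $d$, Appendix C gives a sampling version that queries only at $\theta$ and still has no additive loss.

## Appendix A. Proofs of approximation guarantees

**Proof of Lemma 1.** We smooth the barycentric coordinates of Freudenthal's triangulation. For $U$ uniform on $[0,1)$, let $\beta_z(x)=\Pr[\lfloor x+U\mathbf 1\rfloor=z]$. Each coordinate of the floor changes at most once as $U$ grows. So at most $d+1$ of the $\beta_z(x)$ are positive, and sorting fractional parts finds them. With $t=x-z$,

$$\beta_z(x)=\max\big\{0,\ 1-\max(0,t_1,\dots,t_d)-\max(0,-t_1,\dots,-t_d)\big\}.$$

Put $\gamma=\frac1{4(d+1)}$. Let $\sigma(s)=se^{-\gamma/s}$ for $s>0$, and $\sigma(s)=0$ otherwise. Then $\sigma$ is $C^\infty$, $0\le\sigma'\le1$ and $\sigma(s)\ge s-\gamma$. Define

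$$b_z(x)=\sigma\big(1-\operatorname{smax}_\gamma(0,t)-\operatorname{smax}_\gamma(0,-t)\big).$$

If $b_z>0$, then $\beta_z>0$ and hence $\|t\|_\infty<1$. Also $b_z\ge\beta_z-2\gamma$, so summing over the positive $\beta_z$ gives $b:=\sum_zb_z\ge1/2$. Each $\|\nabla b_z\|_1$ is at most $2$, and is zero when $b_z=0$. For $\lambda_z=b_z/b$ we obtain

$$\sum_z\|\nabla\lambda_z\|_1\le\frac2b\sum_z\|\nabla b_z\|_1\le8(d+1).\qquad∎$$

**Lemma 3.** Let $g$ be admissible and $\tau>0$. Let $e$ be any set function with $e(\emptyset)=0$ and $|e|\le\tau/4$. Then $h=g+\tau r+e$ is admissible, and $g\le h\le g+\frac54\tau nK$ on $\mathcal I$.

*Proof.* Every marginal of $r$ is at least $1$. For distinct $u,v\notin X$,

$$r(X+u)+r(X+v)-r(X)-r(X+u+v)=1.$$

The marginals of $e$ are at least $-\tau/2$, and the displayed expression for $e$ is at least $-\tau$. Thus $h$ is monotone and submodular. Finally, $1\le r(X)\le nK$ for nonempty feasible $X$. ∎

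**Proof of Lemma 2.** Let $e(X)=f(X,\zeta)-f(X,\theta)$ for $X\in\mathcal Q_\zeta$, and $e(X)=0$ otherwise. By Lemma 3, $h=f(\cdot,\theta)+\tau_\zeta r+e$ is admissible. It agrees with $f(\cdot,\zeta)+\tau_\zeta r$ on $\mathcal Q_\zeta$. The solver is deterministic, so on input $h$ it makes the same queries and returns $S_\zeta$. Therefore

$$f(S_\zeta,\theta)\ge h(S_\zeta)-\tfrac54\tau_\zeta nK\ge\rho\,\mathrm{OPT}(\theta)-\tfrac58\eta M(\zeta).$$

All singletons are queried, so $M(\zeta)\le M(\theta)+\tau_\zeta/4\le M(\theta)+M(\zeta)/8$. Hence $\frac58M(\zeta)\le\mathrm{OPT}(\theta)$. ∎

**Proof of Theorem 2.** Given an admissible $g$, do the following for each $v\in V$. Run greedy on $X\mapsto g(X+v)-g(\{v\})$ over $\{X\subseteq V-v:X+v\in\mathcal I\}$, and add $v$ to the result. Return the best of these $n$ sets. This takes $O(n^2K)$ queries.

A contracted cardinality constraint is again a cardinality constraint. A contracted $\kappa$-extensible system is again $\kappa$-extensible, as one sees by applying the definition to $X+v\subseteq Y+v$. So each greedy run has ratio $\alpha$ [2, 3, 4].

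By submodularity, an optimal set $O$ contains an element $v$ with $g(\{v\})\ge g(O)/K$. The run for this $v$ has value at least

$$g(\{v\})+\alpha\big(g(O)-g(\{v\})\big)\ge\Big(\alpha+\frac{1-\alpha}K\Big)g(O).$$

Apply Theorem 1 with $\rho=\alpha+\frac{1-\alpha}K$. ∎

## Appendix B. Proof of Theorem 4

Notation in this appendix is local. Let $c>0$ be a sufficiently small absolute constant, and set

$$B=2\ln(16N),\quad\delta=c/B,\quad\varepsilon=\delta/40,\quad K=\lceil8B/\varepsilon^2\rceil,\quad n=K^4.$$

Note that $B\varepsilon\le1$. Constants hidden in $O(\cdot)$ in B.1 do not depend on $c$.

### B.1 Lowering prescribed sets while hiding an optimum

Let $w$ be a distribution on $\mathcal I=\{S:|S|\le K\}$. For $x\in[0,1]^V$, write $x(S)=\sum_{v\in S}x_v$ and define

$$\psi(x)=\frac1B\ln\sum_Sw_Se^{Bx(S)/K},\qquad u(x)=e^{-x(V)/K}\big(1+\delta\psi(x)\big).$$

Let $\nu_x$ be the distribution proportional to $w_Se^{Bx(S)/K}$. Then $0\le\psi\le1$ and $\nu_x\le e^Bw$.

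Fix a smooth, concave, nondecreasing $\phi$ that is the identity on $(-\infty,1-3\varepsilon]$ and constant on $[1-2\varepsilon,\infty)$. Put $g_w(X)=\phi(1-u(\mathbf 1_X))$.

Call a set $O$ with $|O|\le K$ *hidden from $w$* if $\mathbb E_{S\sim\nu_x}|S\cap O|\le\varepsilon^2K$ for all $x$.

**Lemma 4.** The function $g_w$ is admissible. For each $K$-set $O$ there is a function $g_{w,O}$, smooth in $w$, with the following properties whenever $O$ is hidden from $w$.

1. It is admissible.
2. $g_{w,O}(O)\ge1-3\varepsilon$.
3. $g_{w,O}(X)=g_w(X)$ if $|X\cap O|\le\varepsilon K$ or $|X|\ge K^2$.

*Proof.* Put $y=x(O)/K$ and $s=x(V\setminus O)/K$. Let $x^0$ be $x$ with its $O$-coordinates set to zero, and let $x^t=x^0+t(x-x^0)$. With $A(S)=x(S\cap O)/K$, define

$$\psi_0=\psi(x^0),\qquad D=\psi(x)-\psi_0=\int_0^1\mathbb E_{\nu_{x^t}}A\,dt,\qquad L=\mathbb E_{\nu_{x^0}}A.$$

Let $a(y)=e^{-y}$ for $y\le2\varepsilon$, and $a(y)=e^{-2\varepsilon}(1+2\varepsilon-y)$ for larger $y$. On $[0,1]$ we have $\varepsilon\le a\le1$ and $-1\le a'\le-1/2$. Set

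$$R=e^{-y}D-L,\qquad Z=a\psi_0+L+\chi(y/\varepsilon)R,\qquad u_O=e^{-s}(a+\delta Z),$$

and $g_{w,O}(X)=\phi(1-u_O(\mathbf 1_X))$.

*Derivative bounds.* Write $\partial_i=K\,\partial/\partial x_i$. Below, $v,v'\notin O$ and $o,o'\in O$. We have $\partial_i\psi=\nu_x(i\in S)$. For any fixed function $F(S)$, we also have $\partial_i\mathbb E_{\nu_x}F=B\operatorname{Cov}_{\nu_x}(F,\mathbf 1[i\in S])$.

Since $O$ is hidden, $A\ge0$ has mean at most $\varepsilon^2$ under each $\nu_{x^t}$. So its covariance with an indicator is at most $\varepsilon^2$ in absolute value, and its joint central moment with two indicators is at most $2\varepsilon^2$. Consequently,

$$0\le D,L\le\varepsilon^2,\qquad|\partial_vD|,\,|\partial_vL|\le\varepsilon,\qquad|\partial_v\partial_{v'}L|\le2B\varepsilon.$$

The numbers $\partial_oD=\nu_x(o\in S)$ and $\partial_oL=\nu_{x^0}(o\in S)$ lie in $[0,1]$. Integrating along $x^t$ shows that they differ by at most $B\varepsilon^2\le\varepsilon$. All second derivatives of $\psi_0$, $D$ and $L$ are $O(B)$, and $L$ is linear in the $O$-coordinates.

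For $y\le2\varepsilon$, it follows that $R=O(\varepsilon^2)$, its first derivatives are $O(\varepsilon)$, and its second derivatives are $O(B)$. The same three bounds then hold for $\chi(y/\varepsilon)R$, which vanishes for $y\ge2\varepsilon$. Using $a\ge1/2$ for $y\le2\varepsilon$ and $a\ge\varepsilon$ otherwise, we get

$$Z,\ \partial_vZ=O(a),\qquad\partial_oZ=O(1),\qquad\partial_v\partial_{v'}Z=O(Ba),\qquad\partial_v\partial_oZ=O(B).$$

In addition, $\partial_o\partial_{o'}Z$ is $O(B)$ for $y<2\varepsilon$ and zero for $y>2\varepsilon$.

*Admissibility.* Since $\delta B=c$, these bounds give

$$\begin{aligned}
e^s\partial_vu_O&=-a+O(ca), & e^s\partial_ou_O&=a'+O(c),\\
e^s\partial_v\partial_{v'}u_O&=a+O(ca), & e^s\partial_v\partial_ou_O&=-a'+O(c).
\end{aligned}$$

Also, $e^s\partial_o\partial_{o'}u_O$ equals $e^{-y}+O(c)$ for $y<2\varepsilon$ and zero for $y>2\varepsilon$. For small $c$, all first derivatives are therefore negative and all second derivatives are nonnegative.

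The function $u_O$ is $C^1$, is smooth off the hyperplane $y=2\varepsilon$, and has $u_O(0)=1$. Hence $X\mapsto1-u_O(\mathbf 1_X)$ is admissible, and composing with $\phi$ preserves this. The same calculation with $O=\emptyset$ shows that $g_w$ is admissible.

*Values.* At $x=\mathbf 1_O$ we have $s=\psi_0=0$, so $u_O=a(1)+\delta L\le3\varepsilon$. If $y\le\varepsilon$, then $Z=e^{-y}\psi$ and $u_O=u$. If $|X|\ge K^2$, then $s\ge K-1$. Both $u$ and $u_O$ are then at most $2e^{1-K}\le2\varepsilon$, so $\phi$ takes the same value. ∎

### B.2 Encoding the list in the parameter

There are maps $h_1,\dots,h_{n+1}:\mathcal I\to[16N]$ with the following property:

> (∗) For any lists $L_1,\dots,L_{n+1}\subseteq[16N]$ of size at most $4N$, fewer than $16N$ sets $S$ satisfy $h_i(S)\in L_i$ for all $i$.

Indeed, choose the maps uniformly at random. A union bound over lists and over families of $16N$ sets bounds the failure probability by

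$$2^{16N(n+1)}\cdot2^{16Nn}\cdot4^{-16N(n+1)}<1.$$

Index the coordinates of $\theta\in[0,1]^d$ by $[n+1]\times[16N]$. Let $w(\theta)$ be the distribution proportional to

$$\tilde w_S(\theta)=\mathbf 1[S=\emptyset]+\prod_{i=1}^{n+1}\big(1-\chi(4N\theta_{i,h_i(S)})\big),$$

and put $f(\cdot,\theta)=g_{w(\theta)}$. This family is smooth and admissible.

Suppose an algorithm as in Theorem 4 exists, and let $p(\cdot,\theta)$ be its output on $f$. The map

$$T(\theta)_{i,b}=\sum_{S:\,h_i(S)=b}p(S,\theta)$$

is a continuous self-map of $[0,1]^d$. Let $\theta^*$ be a fixed point.

Each row of $\theta^*$ sums to one, so it has at most $4N$ entries above $1/(4N)$. By (∗), $\sum_S\tilde w_S(\theta^*)\le16N$.

Call $S$ *heavy* if $p(S,\theta^*)\ge1/(2N)$. Heavy sets carry at least half of the probability. Each has $\tilde w_S\ge1$, and hence $w_S\ge1/(16N)$. For a heavy $S$ and $t=|S|/K$, this gives $\psi(\mathbf 1_S)\ge t-1/2$. Thus

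$$u(\mathbf 1_S)\ge e^{-t}\big(1+\delta(t-\tfrac12)\big)\ge e^{-1}(1+\delta/2),$$

because the middle expression decreases in $t\in[0,1]$. Every feasible set has $u\ge e^{-1}$. Therefore

$$\mathbb E_{S\sim p(\cdot,\theta^*)}f(S,\theta^*)\le1-\frac1e-\frac\delta{4e}<\Big(1-\frac1e\Big)(1-3\varepsilon). \tag{3}$$

### B.3 Planting the optimum

Choose a $K$-set $O$ uniformly at random. Call $X$ *bad* if $|X|<K^2$ and $|X\cap O|\ge\varepsilon^2K/2$. With $\ell=\lceil\varepsilon^2K/2\rceil\ge4B$, a fixed set is bad with probability at most $(K^3/n)^\ell\le e^{-4B}$. Put

$$b(\theta)=e^{2B}\sum_{S\text{ bad}}w_S(\theta).$$

By Markov's inequality and a union bound, we can fix $O$ such that $b(\theta^*)\le1$ and none of the at most $2N$ sets queried or returned on input $\theta^*$ is bad.

Whenever $b(\theta)\le2$, the set $O$ is hidden from $w(\theta)$, since for large $N$,

$$\mathbb E_{\nu_x}|S\cap O|/K\le\varepsilon^2/2+2e^{-B}\le\varepsilon^2.$$

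By Lemma 4, the family

$$\tilde f(\cdot,\theta)=\big(1-\chi(b(\theta))\big)\,g_{w(\theta)}+\chi(b(\theta))\,g_{w(\theta),O}$$

is smooth and admissible.

Both $f$ and $\tilde f$ satisfy the bounds in the theorem. Their singleton values are at least $1-e^{-1/K}(1+\delta/K)\ge1/(2K)$. Their formulas involve at most $2^n$ weights, normalizing sums that are at least one, and factors bounded by $\mathrm{poly}(N)\le2^{O(n)}$. The chain rule then gives $G\le2^{O(n)}$.

For every set $X$ that is not bad, $\tilde f(X,\cdot)=f(X,\cdot)$ on all of $\Theta$. On input $\theta^*$, the algorithm therefore receives the same values and gradients from $\tilde f$ as from $f$. It returns the same distribution, and (3) still holds. But $\tilde f(O,\theta^*)\ge1-3\varepsilon$, which contradicts the guarantee. ∎

## Appendix C. A sampling version for large $d$

Here the solver may be randomized, with ratio $\rho$ in expectation and at most $q$ queries. Put

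$$\tau(\theta)=\frac{\eta}{2n^2K}\sum_vf(\{v\},\theta).$$

Answer each query $X\ne\emptyset$ by $Y_X=f(X,\theta)+\tau(\theta)\big(r(X)+\xi_X/4\big)$. The $\xi_X$ are independent, have density $\cos^2(\pi t/2)$ on $[-1,1]$, and are drawn on first use. As in [1], we use a score-function estimator.

**Theorem 5.** Under Assumption 1, the output satisfies $\mathbb Ef(S,\theta)\ge(\rho-\eta)\mathrm{OPT}(\theta)$, and its distribution is differentiable on $\Theta_+$. An unbiased estimator of $\nabla\,\mathbb E\,Q(S)$ is $Q(S)\sum_Xs_X$, where the sum runs over the nonempty queried sets and

$$s_X=\pi\tan\Big(\frac{\pi\xi_X}2\Big)\frac{4\nabla f(X,\theta)+(\xi_X+4r(X))\nabla\tau}{\tau}-\frac{\nabla\tau}\tau.$$

With $\Gamma=\max_X\|\nabla f(X,\theta)\|_2$, we have $\mathbb E\|\sum_Xs_X\|_2^2=O\big(qn^6\Gamma^2/(\eta\,\mathrm{OPT}(\theta))^2\big)$.

*Proof.* Lemma 3 applies to every realization of the noise, and $\frac54\tau nK\le\eta\,\mathrm{OPT}(\theta)$. This proves the guarantee.

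The density of $(Y_X)_X$ is a product of shifted and scaled copies of a compactly supported $C^1$ function. So $\mathbb E\,Q(S)$ is a $C^1$ function of $\tau>0$ and the values $f(X,\theta)$, and we may differentiate under the integral. The gradient of the log-density of $Y_X$ is $s_X$, which has mean zero. The variable $Q(S)\mathbf 1[X\text{ is not queried}]$ does not depend on $\xi_X$, so unqueried sets contribute nothing.

In query order, the $s_X$ are martingale differences, so their second moments add. The stated bound follows from $\mathbb E\tan^2(\pi\xi_X/2)=1$, $r\le n^2$, $\|\nabla\tau\|_2\le\Gamma/(2nK)$ and $\tau\ge\eta\,\mathrm{OPT}(\theta)/(2n^2K)$. ∎

The enumeration in the proof of Theorem 2 also works for guarantees in expectation, and contractions of matroids are matroids. Calinescu et al. [4] give a randomized polynomial-time $(1-1/e)$-approximation for every matroid. Theorem 5 thus yields the ratio $1-1/e$ for matroids and $\frac1{\kappa+1}$ for $\kappa$-extensible systems, with no additive loss and a number of queries independent of $d$.
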